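# Dynamics of Fuzzy-Rough Cognitive Networks: An Elementary Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fuzzy-rough cognitive network with $N$ decision classes contains $N$ positive neurons, each of which excites itself and inhibits the others. Harmati proved that these neurons have a unique, globally attracting fixed point if the sigmoid parameter satisfies $0<\lambda<4/\max\{2,|2-N|\}$. His proof uses the eigenvalues of the weight matrix, its spectral norm and Banach's fixed point theorem. We prove the same theorem with none of these tools, by applying one scalar inequality twice. The first application shows that the neurons approach each other, and the second locates their common limit. With one further lemma, the method also gives the exact range of global convergence for $N\ge5$, namely $0<\lambda\le\mu^*/(N-2)$, where $\mu^*=5.8695\ldots$

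**Keywords:** fuzzy-rough cognitive network; fuzzy cognitive map; synchronization; fixed point; global convergence

## 1. Introduction

Fuzzy cognitive maps (FCMs), due to Kosko [1], are recurrent neural networks whose nodes and weights have a meaning for the user. Nápoles et al. [2] combined their reasoning rule with fuzzy-rough information granules, obtaining the classifiers known as fuzzy-rough cognitive networks (FRCNs). Such a model produces its answer by iteration, so it matters whether the iteration settles and whether its limit depends on the input.

Marcus and Westervelt [3] showed that sigmoid networks with symmetric weights and parallel updating have only fixed points and cycles of period two as attractors. Boutalis et al. [4] and Knight et al. [5] gave conditions for an FCM to have a single fixed point. For FRCNs, Concepción et al. [6] settled the behaviour of the negative and boundary neurons and proved that the positive neurons keep their ranking. Harmati [7] then studied the positive neurons as a discrete dynamical system. His convergence theorem [7, Theorem 2] says that for $0<\lambda<4/\max\{2,|2-N|\}$ all their orbits tend to one fixed point. The only earlier proof known to us is his contraction argument in the Euclidean norm.

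Here we give a proof that needs no linear algebra and no contraction mapping theorem. The inputs of all positive neurons contain the same sum, which cancels when two neurons are compared. Their activation values therefore merge, and a problem in one variable remains. The reduction of a synchronized network to a scalar map is a familiar idea in the theory of coupled maps; see Kaneko [8], and Bauer et al. [9] for local synchronization criteria that cover sigmoid neurons. Our contribution is to observe that in an FRCN with $\lambda<2$ a one-line estimate makes this reduction global, and that Harmati's theorem follows at once.

Section 2 describes the model and the earlier argument, and Section 3 records the two facts from calculus that we use. Section 4 contains the new proof. Section 5, on which that proof does not depend, finds the exact threshold for $N\ge5$. Section 6 concludes.

## 2. Fuzzy-Rough Cognitive Networks

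### 2.1. The Positive Neurons

An FRCN consists of positive, negative, boundary and decision neurons. There is one positive neuron for each of the $N$ decision classes. It receives its own value with weight $1$, the value of every other positive neuron with weight $-1$, and nothing else. The positive neurons thus form a closed system. Write $W_P$ for their weight matrix, and let

$$
f(x)=\frac1{1+e^{-\lambda x}},\qquad \lambda>0 .
$$

As in [6,7], the updating rule $P^{(t+1)}=f(W_PP^{(t)})$ can be put in the form

$$
P_i^{(t+1)}=f\big(2P_i^{(t)}-S^{(t)}\big),\qquad S^{(t)}=\sum_{j=1}^N P_j^{(t)} . \tag{1}
$$

We allow any initial vector in $\mathbb R^N$. After one step, all coordinates lie in $(0,1)$. A fixed point is a *global attractor* if every orbit converges to it.

### 2.2. The Earlier Proof

The argument in [7] bounds the Euclidean Lipschitz constant of the map (1) by $\frac\lambda4\|W_P\|_2$. It then relies on three further results:

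- the eigenvalues of $W_P$ are $2$ and $2-N$;
- the spectral norm of a real symmetric matrix is the largest modulus of its eigenvalues;
- Banach's fixed point theorem.

A separate lemma identifies the limit as a vector with equal coordinates.

## 3. Mathematical Background

Since $f'=\lambda f(1-f)$ takes its values in $(0,\lambda/4]$, we have

$$
|f(a)-f(b)|\le\frac\lambda4\,|a-b|\qquad(a,b\in\mathbb R). \tag{2}
$$

The continuous function $x-f((2-N)x)$ is negative at $0$ and positive at $1$, so there is a $p\in(0,1)$ with

$$
p=f\big((2-N)p\big). \tag{3}
$$

Thus $P^*=(p,\dots,p)$ is a fixed point of (1). It is called the *trivial fixed point* in [7], where it is found in the same way.

## 4. Global Convergence of Positive Neurons

**Theorem 1** (Harmati [7, Theorem 2]). *Let $N\ge1$ and*

$$
0<\lambda<\frac4{\max\{2,|2-N|\}} .
$$

*Then the system (1) has exactly one fixed point, namely $P^*$, and every orbit converges to it.*

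**Proof.** First compare two neurons. The sum $S^{(t)}$ cancels from the difference of their inputs, so (2) gives

$$
\big|P_i^{(t+1)}-P_j^{(t+1)}\big|\le\frac\lambda2\,\big|P_i^{(t)}-P_j^{(t)}\big| . \tag{4}
$$

As $\lambda<2$, all these differences tend to zero. Fix $i$ and put $x_t=P_i^{(t)}$. Then $S^{(t)}=Nx_t+o(1)$ as $t\to\infty$, and (1) becomes

$$
x_{t+1}=f\big((2-N)x_t+o(1)\big). \tag{5}
$$

Now compare (5) with (3). By (2) again,

$$
|x_{t+1}-p|\le\frac{\lambda|2-N|}4\,|x_t-p|+o(1).
$$

Hence $R=\limsup_t|x_t-p|\in[0,1]$ satisfies $R\le\frac{\lambda|2-N|}{4}R$. The factor is less than one, so $R=0$. Thus every orbit converges to $P^*$. A fixed point is a constant orbit, so it must equal $P^*$. $\square$

The proof uses none of the three results listed in Section 2.2. It also gives each half of the hypothesis its own role: $\lambda<2$ makes the neurons agree, and $\lambda|2-N|<4$ makes their common value settle.

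**Remark 1.** Although the theorem does not require it, the same two comparisons give a rate of convergence. Put $q=\frac\lambda4\max\{2,|2-N|\}<1$ and $r_t=\max_i|P_i^{(t)}-p|$. For $N\ge2$ and any $j\ne i$, the input of neuron $i$ minus $(2-N)p$ equals

$$
\big(P_i^{(t)}-P_j^{(t)}\big)-\sum_{k\ne i,j}\big(P_k^{(t)}-p\big).
$$

By (4), the first bracket has modulus at most $2q^tr_0$. So (2) gives $r_{t+1}\le q^{t+1}r_0+qr_t$; for $N=1$ this inequality is immediate from (2). By induction,

$$
r_t\le(t+1)\,q^t\,r_0 .
$$

In particular, $P^*$ is Lyapunov stable, and the convergence is exponential and uniform on $[0,1]^N$.

## 5. The Exact Threshold for $N\ge5$

Equation (5) was derived from $\lambda<2$ alone. A closer look at the scalar map therefore extends Theorem 1. In this section $N\ge3$, and we write

$$
\mu=\lambda(N-2),\qquad g(x)=f\big((2-N)x\big)=\frac1{1+e^{\mu x}} .
$$

The function $g$ is strictly decreasing, so $p$ is its only fixed point. Let $z$ be the unique real solution of $z=1+e^{-z}$, and set

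$$
\mu^*=z(1+e^z)=5.8695\ldots
$$

From $3.59<e^{1.28}<3.6$ we get $z<1.28$, and hence $\mu^*<1.28\cdot4.6<6$.

This constant appears numerically in [7] as the period-doubling point for $N=3$. Using the Jacobian at $P^*$, Harmati also identified period doubling as the first bifurcation of $P^*$ when $N\ge5$. That calculation is local. We prove that for $N\ge5$ convergence is global up to and including the bifurcation point.

The following lemma reflects a known phenomenon for maps with negative Schwarzian derivative, going back to Allwright [10] and Singer [11]. We prove it directly.

**Lemma 1.** *If $0<\mu\le\mu^*$, then $p$ is the only fixed point of $g\circ g$. If $\mu>\mu^*$, then every orbit of $g$ that starts at a point other than $p$ tends to a cycle of least period two.*

**Proof.** Put $u=\mu g(x)>0$. From $g'=-\mu g(1-g)$ we obtain

$$
(g\circ g)'(x)=\frac{u(\mu-u)}{2+2\cosh u}.
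$$

This is less than one exactly when $\mu<h(u)$, where

$$
h(u)=u+\frac{2+2\cosh u}{u}=u+\frac4u+2\sum_{k\ge1}\frac{u^{2k-1}}{(2k)!}.
$$

The series shows that $h$ is strictly convex on $(0,\infty)$. The equation for $z$ gives $2+2\cosh z=z^2e^z$ and $2\sinh z=z(e^z-1)$. Therefore

$$
h(z)=\mu^*,\qquad h'(z)=1+(e^z-1)-e^z=0,
$$

and so $h(u)>\mu^*$ for $u\ne z$. If $\mu\le\mu^*$, it follows that $(g\circ g)'(x)<1$ for all but at most one $x$. Then $x-g(g(x))$ is strictly increasing, and $p$ is its only zero.

Now let $\mu>\mu^*$. The number $v=\mu p$ satisfies $v(1+e^v)=\mu$, so $v>z$ and

$$
|g'(p)|=\frac v{1+e^{-v}}>1 .
$$

An orbit that starts away from $p$ never hits $p$, because $g$ is injective. It cannot converge to $p$, because near $p$ each step increases its distance from $p$. Since $g\circ g$ is increasing, the even and odd subsequences of the orbit are monotone, and they are bounded. Their limits $a,b$ satisfy $g(a)=b$ and $g(b)=a$. Finally $a\neq b$, since otherwise both would equal $p$. $\square$

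**Theorem 2.** *Let $N\ge3$ and $\lambda>0$.*

*(a) If $\lambda<2$ and $\lambda(N-2)\le\mu^*$, then every orbit of (1) converges to $P^*$.*

*(b) If $\lambda(N-2)>\mu^*$, then (1) has a cycle of least period two.*

*In particular, for $N\ge5$ the positive neurons have a globally attracting fixed point if and only if $\lambda\le\mu^*/(N-2)$.*

**Proof.** (a) We compare upper and lower limits, a standard device for difference equations (see, e.g., [12]). By (5) and (2), each coordinate $x_t$ of an orbit satisfies $x_{t+1}=g(x_t)+o(1)$. Let $L=\liminf x_t$ and $U=\limsup x_t$. As $g$ is continuous and decreasing, $U=g(L)$ and $L=g(U)$. Both numbers are thus fixed by $g\circ g$, and Lemma 1 gives $L=U=p$.

(b) The map (1) sends $(x,\dots,x)$ to $(g(x),\dots,g(x))$. The cycle in Lemma 1 therefore gives a cycle of (1), which rules out a globally attracting fixed point.

For $N\ge5$, the inequality $\lambda(N-2)\le\mu^*<6$ already implies $\lambda<2$. So (a) and (b) cover all cases. $\square$

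Part (b) recovers the existence of cycles for $\lambda=5$ and every $N\ge4$, reported in [7].

**Remark 2.** If $\lambda(N-2)\ge4$, then (1) is not a contraction of $[0,1]^N$ in any norm: it acts as $g$ on the diagonal, and $|g'(0)|=\mu/4\ge1$. For $N\ge5$ and $4\le\lambda(N-2)\le\mu^*$, Theorem 2 thus proves global convergence where no change of norm in the argument of Section 2.2 could do so.

## 6. Conclusions and Future Work

Harmati's convergence theorem follows from two uses of the slope bound for the sigmoid, one comparing the neurons with each other and one comparing a neuron with the trivial fixed point. For $N\ge5$, refining the second comparison enlarges the admissible range of $\lambda$ by the factor $\mu^*/4\approx1.47$, and the enlarged range is exact.

We have not determined the exact thresholds for $N=3$ and $N=4$. This would require control of the orbits for $\lambda>2$, where inequality (4) no longer forces the neurons together. The same obstacle arises in describing the basins of attraction at the customary value $\lambda=5$, which are examined by simulation in [7].
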